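# Average-Case Analysis of Greedy Matching in Linear D2D Networks by Splitting One User

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nearby wireless users can pair up for device-to-device (D2D) resource sharing through a distributed greedy algorithm, whose worst-case guarantee is half of the optimum. Gao, Courcoubetis and Duan showed that on a large linear network its average performance ratio is at least $1-e^{-2}\approx86.5\%$, when the edge weights are independent and uniform on a finite set and ties are broken to the left. This paper gives a short, self-contained proof of their theorem, including its sharper weight-dependent bounds. We split one user into two and count the positions at which the new edge gets matched. This yields an exact first-order recursion, which replaces the high-order recursion and binomial sums of the original proof. On the same networks and with the same tie rule, the argument covers independent weights from any common distribution on finitely many nonnegative values.

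## 1 Introduction

A phone with spare data, storage or computing power can lend it to a neighbor over a short-range link. If each user takes at most one partner, choosing the pairs is a maximum weighted matching problem. Greedy matching needs only local communication, but it can lose half of the optimal weight [3], [4].

Gao, Courcoubetis and Duan [1] showed that the average loss is much smaller. We reprove their main closed-form guarantee [1, Proposition 5]. It concerns a path whose edge weights are independent and uniform on $K$ nonnegative values, with ties broken to the left. As the path grows, the ratio of the expected greedy weight to the expected optimal weight has limit at least $1-(\frac{K-1}{K+1})^K\ge1-e^{-2}$. The full statement is (1) below. The further results of [1] on grids, random graphs and multi-unit sharing are not treated here.

Our contributions are as follows.

- *A one-step count for the greedy matching:* The proof in [1] locates the first locally heaviest edge and obtains a recursion of order $K+1$. It then evaluates the coefficients through nested binomial sums and extracts the asymptotics. We instead insert one edge and observe that each matched edge blocks it in exactly two, one or zero positions. The resulting recursion is solved by a telescoping product.

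- *One proof for all finite weight distributions:* In [1], the uniform case and the case $K=2$ have separate proofs. Our argument needs neither restriction. For weight probabilities $p_1,\dots,p_K$ on the path, it gives the asymptotic guarantee $1-\prod_k\frac{1-p_k}{1+p_k}$, which is tight as the weight values approach one another.

Section 2 reviews earlier work, and Section 3 sets out the model and the target theorem. Section 4 presents the analysis, and Section 5 concludes. The proofs are in the appendices and assume no result of [1].

## 2 Related Work

Two lines of research are relevant: greedy weighted matching and random sequential adsorption.

Matching locally heaviest edges is due to Preis [3], and its distributed form to Hoepman [4]. The average behavior of greedy matching was studied on sparse random graphs and random trees in [5], and on regular graphs of large girth with continuous weights in [6]. Our model is that of [1], whose earlier version [2] already contains the recursion for $K=2$. We keep two ideas from [1]. One is to bound the optimum one weight level at a time. The other is to compare the coefficients of the weight values in the greedy and optimal expressions. We give short proofs of both steps for general distributions.

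The constant $1-e^{-2}$ is the classical fraction of a long path covered by dimers deposited in uniformly random order, found by Flory [7] and Page [8]. Gerin [9] gave a short derivation from the parities of monotone runs on the infinite line, followed by a coupling with the finite path. Krivelevich, Mészáros, Michaeli and Shikhelman [10] obtained it from local limits and a differential equation. These arguments concern orders without ties, so they do not give the finite-$K$ formulas in (1). Our proof needs no run parities, infinite line or differential equation.

The closest idea we know is the classical observation that, in dimer adsorption, lengthening a vacant interval by one site multiplies its probability by a factor depending only on time [11], [12]. Lemma 1 can be viewed as a finite, discrete counterpart that also accounts for ties.

## 3 System Model and Problem Formulation

### 3.1 System Model for Linear Networks

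The network $G_n$ has users $u_1,\dots,u_n$ from left to right. For $1\le i<n$, the edge $e_i$ joins $u_i$ to $u_{i+1}$ and has weight $w_i$. The weights are independent, with
$$\Pr(w_i=v_k)=p_k>0,\qquad 0\le v_1<\dots<v_K,\qquad \sum_{k=1}^K p_k=1 .$$
This distribution is fixed as $n$ grows, and constants in $O(\cdot)$ may depend on it.

### 3.2 Preliminaries of the Greedy Algorithm

An edge *remains* as long as both of its users are unmatched.

**Algorithm 1.** Repeat two phases until no edge remains.

- **Proposal phase:** Each user with a remaining edge proposes along her heaviest one, choosing the left one in a tie.
- **Matching phase:** Users who propose to each other are matched.

Order the edges by decreasing weight, and edges of equal weight from left to right. An iteration matches exactly the remaining edges that precede all adjacent remaining edges. In particular it matches the earliest remaining edge, so the algorithm terminates. An edge missing from the output was removed when an adjacent edge was matched, and that edge must precede it. Thus an edge is in the output if and only if no earlier adjacent edge is.

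Algorithm 1 therefore has the same output as the following *scan*: visit the edges in order, and accept each one unless an adjacent edge has already been accepted.

If $K=1$, the scan accepts $e_1,e_3,\dots$ and is optimal. From now on we assume $K\ge2$, so every $p_k<1$.

### 3.3 Problem Statement for Average-Case Analysis

Let $\hat f(G_n)$ and $f^\star(G_n)$ be the weights of the greedy matching and of an optimal matching. The average performance ratio is
$$PR(G_n)=\frac{\mathbb E[\hat f(G_n)]}{\mathbb E[f^\star(G_n)]}.$$
Proposition 5 of [1] states that if $p_1=\dots=p_K=1/K$, then
$$\lim_{n\to\infty}PR(G_n)\ \ge\ \frac{\sum_{k=1}^K v_k\frac{(K-1)^{K-k}}{(K+1)^{K-k+1}}}{\sum_{k=1}^K v_k\frac{K}{(2K+1-k)(2K-k)}}\ \ge\ 1-\Big(\frac{K-1}{K+1}\Big)^K\ \ge\ 1-e^{-2},\tag{1}$$
and that the second inequality is tight as $v_K/v_1\to1$.

## 4 Average-Case Analysis in 1D Linear Networks

For completeness, we first record the running time found in [1]. The analysis of the ratio does not use it.

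**Proposition 1.** *For $K\ge2$, Algorithm 1 stops on $G_n$ within $O(\log n)$ iterations with probability at least $1-1/n$.*

See Appendix A for the proof. We now treat the denominator of $PR(G_n)$, then its numerator, and then compare the two.

### 4.1 Average Performance of the Optimal Matching

Let $q_k=p_k+\dots+p_K$, with $q_{K+1}=0$, and define
$$\beta_k=\frac{q_k}{1+q_k}-\frac{q_{k+1}}{1+q_{k+1}}=\frac{p_k}{(1+q_k)(1+q_{k+1})}.\tag{2}$$

**Proposition 2.** *For every $n$, we have $\mathbb E[f^\star(G_n)]\le n\sum_{k=1}^K\beta_kv_k$.*

This is the bound of [1, Proposition 2]. Appendix B derives it from a left-to-right marking rule, without counting segments by length.

### 4.2 Average Performance of Algorithm 1

Let $m_k(n)$ be the expected number of edges of weight $v_k$ in the greedy matching of $G_n$. Suppose we split one of the $n$ users into two, joined by a new edge of weight $v_k$. A heavier matched edge blocks the new edge at both of its endpoints. An equally heavy one blocks it only at its right endpoint, and a lighter one never does. This gives the key identity.

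**Lemma 1.** *For all $n\ge1$ and $1\le k\le K$,*
$$m_k(n+1)=p_k\Big(n-m_k(n)-2\sum_{j>k}m_j(n)\Big).\tag{3}$$

See Appendix C for the proof. As an example, take $K=2$ and $p_1=p_2=\frac12$. For $n=2,3,4$, the pair $(m_1,m_2)$ equals $(\frac12,\frac12)$, $(\frac14,\frac34)$ and $(\frac58,\frac98)$. So four users form $\frac74$ pairs on average out of a possible two, which agrees with the $87.5\%$ example in [1].

To solve (3), let $r_{K+1}=1$ and define
$$r_k=\prod_{j=k}^K\frac{1-p_j}{1+p_j},\qquad \alpha_k=\frac{r_{k+1}-r_k}{2}=\frac{p_k\,r_{k+1}}{1+p_k}.\tag{4}$$

**Proposition 3.** *For each $k$, we have $m_k(n)=\alpha_kn+O(1)$. Hence*
$$\mathbb E[\hat f(G_n)]=n\sum_{k=1}^K\alpha_kv_k+O(1).$$

See Appendix D for the proof. In words, scanning the edges of weight $v_k$ multiplies the limiting fraction of unmatched users by $(1-p_k)/(1+p_k)$.

### 4.3 Average Performance Ratio of Algorithm 1

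The quotients $\alpha_k/\beta_k$ turn out to be nondecreasing in $k$. The comparison is therefore least favorable to the greedy matching when the weight values are nearly equal.

**Proposition 4.** *For every weight distribution as in Section 3.1 with $K\ge2$, the limit of $PR(G_n)$ exists, and*
$$\lim_{n\to\infty}PR(G_n)\ \ge\ \frac{\sum_k\alpha_kv_k}{\sum_k\beta_kv_k}\ \ge\ 1-\prod_{k=1}^K\frac{1-p_k}{1+p_k}\ \ge\ 1-e^{-2}.\tag{5}$$
*If $v_K/v_1\to1$ with $p_1,\dots,p_K$ fixed, the first two expressions in (5) both tend to the third.*

See Appendix E for the proof. For $p_k=1/K$, definitions (2) and (4) give
$$\alpha_k=\frac{(K-1)^{K-k}}{(K+1)^{K-k+1}},\qquad \beta_k=\frac{K}{(2K+1-k)(2K-k)}.$$
So Proposition 4 gives exactly (1), together with its tightness claim. Letting $K\to\infty$ shows that the constant $1-e^{-2}$ cannot be raised.

For $K=2$ and arbitrary probabilities, the third expression in (5) equals $2/(2+p_1p_2)\ge8/9$. This is the guarantee of [1, Proposition 4].

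## 5 Conclusions

On a linear network with ties broken to the left, the average greedy weight is determined by one count: the number of positions at which an inserted edge is matched. This count gives a short proof of the $1-e^{-2}$ guarantee of [1] and removes its uniformity assumption. The argument uses the fact that splitting a user turns a path into a path, so it does not directly apply to grids.

## Appendix A: Proof of Proposition 1

We use monotone chains, as in [1]. If an edge remains after $t\ge1$ iterations, then an earlier adjacent edge remained after $t-1$ iterations. Repeating this step produces $t+1$ consecutive edges with monotone weights. For $t=K\ell$, some $\ell+1$ consecutive edges among them have equal weight.

The probability that $G_n$ contains such a block is at most $n\sum_kp_k^{\ell+1}\le np^\ell$, where $p=\max_kp_k<1$. Take $\ell=\lceil2\log n/\log(1/p)\rceil$. ∎

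## Appendix B: Proof of Proposition 2

Fix $k$ and call an edge *heavy* if its weight is at least $v_k$. Going from left to right, mark each heavy edge unless the edge just before it is marked. Every heavy edge contains the right endpoint of a marked edge. So no matching has more heavy edges than there are marks.

Let $s_i$ be the probability that $e_i$ is marked, with $s_0=0$. Since $w_i$ is independent of the weights to its left, $s_i=q_k(1-s_{i-1})$. The expected number of marks $S=\sum_{i=1}^{n-1}s_i$ therefore satisfies
$$S=q_k(n-1-S+s_{n-1})\le q_k(n-S),$$
so $S\le nq_k/(1+q_k)$.

Put $v_0=0$. Every edge weight $w$ equals $\sum_k(v_k-v_{k-1})\mathbf 1\{w\ge v_k\}$. Summing over an optimal matching and taking expectations gives
$$\mathbb E[f^\star(G_n)]\le n\sum_{k=1}^K(v_k-v_{k-1})\frac{q_k}{1+q_k}=n\sum_{k=1}^K\beta_kv_k.\qquad∎$$

## Appendix C: Proof of Lemma 1

Fix the weights of $G_n$. Let $M$ be its greedy matching, and let $N_j$ count the edges of weight $v_j$ in $M$. For $1\le i\le n$, split $u_i$ into two users joined by a new edge $e$ of weight $v_k$. The weight sequence becomes
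$$(w_1,\dots,w_{i-1},\,v_k,\,w_i,\dots,w_{n-1}).\tag{6}$$
The old edges keep their names and their relative order. They also keep their adjacencies, except that $e$ now separates $e_{i-1}$ from $e_i$. (For $i=1$ or $i=n$, ignore any edge that does not exist.)

Run the scans of the two networks side by side over the old edges that precede $e$. They make the same decisions up to and including the first acceptance of $e_{i-1}$ or $e_i$, and throughout if there is no such acceptance. Hence $e$ is rejected exactly when one of these two edges lies in $M$ and precedes $e$, that is, when
$$\big(e_{i-1}\in M\text{ and }w_{i-1}\ge v_k\big)\quad\text{or}\quad\big(e_i\in M\text{ and }w_i>v_k\big).$$
So $e$ is rejected precisely when $u_i$ is an endpoint of an edge of $M$ heavier than $v_k$, or the right endpoint of an edge of $M$ of weight $v_k$. The edges of $M$ are disjoint, so $e$ is accepted for exactly $n-N_k-2\sum_{j>k}N_j$ values of $i$.

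Now let the weights be random. Then (6) has the distribution of the weights of $G_{n+1}$ conditioned on its $i$-th edge having weight $v_k$. That edge therefore has weight $v_k$ and is matched with probability $p_k\Pr(e\text{ is accepted when }u_i\text{ is split})$. Summing over $i$ gives (3). ∎

## Appendix D: Proof of Proposition 3

We use downward induction on $k$. Assume the claim for all $j>k$, which is vacuous when $k=K$. By (4), $2\sum_{j>k}\alpha_j=1-r_{k+1}$, so Lemma 1 gives
$$m_k(n+1)+p_km_k(n)=p_kr_{k+1}n+O(1)=(1+p_k)\alpha_kn+O(1).$$
The error $\varepsilon_n=m_k(n)-\alpha_kn$ thus satisfies $|\varepsilon_{n+1}|\le p_k|\varepsilon_n|+O(1)$. It is bounded because $p_k<1$. ∎

## Appendix E: Proof of Proposition 4

Matchings of two consecutive subpaths combine into a matching of the whole path, so $\mathbb E[f^\star(G_n)]$ is superadditive in $n$. By Fekete's lemma, $\mathbb E[f^\star(G_n)]/n$ converges to its supremum, which is positive and finite. Propositions 2 and 3 now give the existence of the limit and the first inequality in (5).

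For the second inequality, let
$$c_k=\frac{\alpha_k}{\beta_k}=\frac{r_{k+1}(1+q_k)(1+q_{k+1})}{1+p_k}.$$
For $k<K$, write $s=1+q_{k+1}\ge1$. Then
$$\frac{c_k}{c_{k+1}}=\frac{s+p_k}{1+p_k}\cdot\frac{1-p_{k+1}}{s-p_{k+1}}\le s\cdot\frac1s=1.$$
Both $c_k$ and $v_k$ are thus nondecreasing, which gives Chebyshev's sum inequality:
$$\sum_k\alpha_kv_k\sum_k\beta_k-\sum_k\alpha_k\sum_k\beta_kv_k=\sum_{j<k}\beta_j\beta_k(c_k-c_j)(v_k-v_j)\ge0.$$
By telescoping in (2) and (4), $\sum_k\beta_k=\frac12$ and $\sum_k\alpha_k=\frac{1-r_1}{2}$. Hence $\sum_k\alpha_kv_k/\sum_k\beta_kv_k\ge1-r_1$, as required.

For the third inequality, $\ln\frac{1+p}{1-p}\ge2p$ on $[0,1)$ gives $r_1\le e^{-2\sum_kp_k}=e^{-2}$.

Finally, suppose $v_1>0$. We have $f^\star(G_n)\ge v_1\lfloor n/2\rfloor$, while Proposition 3 gives $\mathbb E[\hat f(G_n)]\le v_K(1-r_1)n/2+O(1)$. So
$$\lim_{n\to\infty}PR(G_n)\le\frac{v_K}{v_1}(1-r_1).$$
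Together with (5), this proves the claim about $v_K/v_1\to1$. ∎
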